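# THE VALUE OF AN UNKNOWN WITHIN-CLUSTER CORRELATION: AN EXACT EFFICIENCY BOUND AND A SPARSITY THRESHOLD FOR SUBSAMPLED GAUSSIAN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Whole clusters are subsampled so that their correlation can be exploited, but that correlation must be learned from the subsample. We determine how much of its value can be recovered in sparse linear models with Gaussian errors, an unstructured error covariance, and Gaussian time-varying covariates that are independent over time. When the cluster size $m$ is proportional to the number $r$ of sampled clusters and the covariance has a limiting spectrum bounded away from zero, we obtain in closed form the efficiency bound for a time-varying effect. It holds for all estimators and all covariate-based rules for sampling from $e^{o(m)}$ clusters. It strictly exceeds the generalized least squares variance unless the limiting spectrum is a single point. An explicit quasi decorrelated score comes arbitrarily close to the bound. For a cluster-level effect with $s$ active covariates among $p$, the minimax rate is $r^{-1/2}+s\log p/(r\sqrt\tau)$ when $s\le p^{1/2-\eta}$ and $s\log p\le r^{1-\eta}$. Here $\tau$ is the trace of the precision matrix of the within-cluster error contrasts.

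*Keywords and phrases:* Cluster subsampling, efficiency bound, free Fisher information, high-dimensional nuisance parameter, working correlation.

## 1. Introduction.

1.1. *Cluster subsampling and the Beijing air quality data.* Gao, Wang and Shao, hereafter GWS, estimate regional and seasonal effects on PM2.5 from subsamples of 100 to 1,500 clusters, with 210 nuisance covariates. Their quasi decorrelated score combines a lasso fit with a working correlation. In their simulations, whole clusters beat individual observations only when the correlation is modelled, and the correct model does best.

The case for sampling clusters thus rests on a matrix that the analyst does not know. GWS keep the cluster size bounded and take the limit of the working correlation as given. Their clusters have six readings, but a week of hourly readings would give clusters of size 168, which exceeds their smallest subsample size. We ask what the correlation is worth when no model for it is assumed.

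1.2. *Challenges in analysis.* With bounded clusters and a common covariance, an unstructured estimate is consistent and generalized least squares (GLS) efficiency is attainable (Liang and Zeger, 1986). Xie and Yang (2003) give asymptotic theory for large clusters, and Bai, Choi and Liao (2021) obtain feasible GLS for large panels by banding and thresholding. Young and Shah (2024) optimize the variance within a class of weights. Zhou and Zhang (2026) use a learned covariance in penalized estimating equations.

When $m/r$ does not vanish, an unstructured covariance cannot be estimated consistently. Nonlinear shrinkage gives optimal rotation-equivariant covariance estimates in this regime (Ledoit and Péché, 2011; Ledoit and Wolf, 2018). That theory does not bound the risk of an arbitrary estimator of a regression coefficient, which need not use a working correlation at all. We know of no exact bound of this kind.

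A second difficulty concerns region and season, which are constant within a cluster. The sparsity condition of GWS requires $s\log p\ll\sqrt r$ however strong the correlation is. For independent observations this order is necessary (Cai and Guo, 2017). For clusters the necessary order has to be determined afresh.

1.3. *Our approaches and results.* Section 2 treats a time-varying effect when $m/r\to c\in(0,\infty)$. We use the Gaussian linear model of the simulations in GWS, with a general error covariance. Let $\rho$ be the limiting density of the nonzero eigenvalues of the sample covariance of the errors. Under Assumptions (C.1)–(C.4) below, the attainable information per observation is

$$\iota=(1-c)^2\int_0^\infty\frac{\rho(x)}{x}\,dx+\frac{4\pi^2c^2}{3}\int_0^\infty x\rho(x)^3\,dx, \tag{1}$$

where the first term is zero if $c=1$. Theorem 2.1 is the lower bound. Theorem 2.2 approaches it with a combination of ridge inverses and a corrected variance formula.

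Up to normalization, (1) is a rectangular free Fisher information (Voiculescu, 1993; Benaych-Georges, 2009). Related expressions arise in matrix denoising (Troiani et al., 2022). Our contribution is to prove that it is the efficiency bound for regression with clusters. The main step is that the posterior mean of the precision matrix is a monotone function of the sample eigenvalues. This forces the efficient score close to a finite-dimensional family that can be fitted to the data.

Section 3 treats cluster-level effects for any cluster size. In the sparsity range of the abstract, root-$r$ inference is possible exactly when $s\log p\lesssim\sqrt{r\tau}$. Section 4 discusses limitations, and all proofs follow it. The paper reports no numerical experiments.

## 2. Efficiency with long clusters.

2.1. *The model and two benchmarks.* The full dataset has $n$ clusters, and

$$Y_i=X_i\beta+e_i=Z_i\theta+U_i\gamma+e_i\in\mathbb R^m,$$

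where $X_i=(Z_i,U_i)$ is $m\times p$ and $\theta$ is scalar. Fix $\kappa\ge10$.

(C.1) The rows of all the $X_i$ are independent $N(0,\Gamma)$ vectors, with the eigenvalues of $\Gamma$ in $[1/\kappa,\kappa]$. The errors are independent of the covariates.

(C.2) $r,m\to\infty$ and $m/r\to c\in(0,\infty)$.

(C.3) The $e_i$ are independent $N(0,\Sigma)$ vectors, $\lambda_{\min}(\Sigma)\ge1/\kappa$ and $\operatorname{tr}\Sigma\le\kappa m$. The eigenvalue distribution of $\Sigma$ converges weakly to a law $H$.

Let $W$ be the population coefficient of the first covariate on the others. Put $w=(1,-W^{\rm T})^{\rm T}$ and $\sigma^2=w^{\rm T}\Gamma w$.

(C.4) $p\to\infty$, the union of the supports of $\beta$ and $w$ has at most $s$ elements, and $s\log p=o(\sqrt{rm})$.

Assumption (C.3) allows diverging eigenvalues, so it includes compound symmetry and factor structures. Covariates with covariance $K\otimes\Gamma$, for a known nonsingular temporal factor $K$, reduce to (C.1) on multiplying each cluster by $K^{-1/2}$. Assumption (C.3) then concerns the transformed errors.

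We say that an estimator has information $j$ if its asymptotic variance is $1/(rm\sigma^2j)$. Working independence has information $m/\operatorname{tr}\Sigma$, and GLS with known $\Sigma$ has information $\int\lambda^{-1}dH(\lambda)$.

Let $E$ be the $r\times m$ matrix of errors of the sampled clusters. Under (C.2)–(C.3), the eigenvalue distribution of $E^{\rm T}E/r$ converges to the generalized Marchenko–Pastur law $F$ (Silverstein, 1995). Its transform $g(t)=\int(x+t)^{-1}dF(x)$ satisfies

$$g(t)=\int\frac{dH(\lambda)}{\lambda\{1-c+ct\,g(t)\}+t},\qquad t>0. \tag{2}$$

On $(0,\infty)$, $F$ has a continuous density $\rho$ (Silverstein and Choi, 1995). This defines $\iota$ in (1).

2.2. *The efficiency bound.*

THEOREM 2.1. *Suppose that (C.1)–(C.3) hold and $\log n=o(m)$.*

*(i) Select $r$ clusters by any possibly randomized rule that depends only on the covariates. Let $\hat\theta$ be any function of all covariates and the selected responses. For every $h>0$,*

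$$\liminf\ \sup_{\zeta,O}\ \mathbb E_{\beta+\zeta w,\;O\Sigma O^{\rm T}}\min\{rm\sigma^2(\hat\theta-\theta-\zeta)^2,\ 4h^2\}\ \ge\ \frac1{\iota+\pi^2/h^2},$$

*where the supremum is over $|\zeta|\le h/(\sigma\sqrt{rm})$ and orthogonal matrices $O$.*

*(ii) We have $\limsup m/\operatorname{tr}\Sigma\le\iota\le\int\lambda^{-1}dH(\lambda)$. The second inequality is strict unless $H$ is a point mass.*

REMARK 2.1. Letting $h\to\infty$ shows that no estimator has information above $\iota$ uniformly over this family. This is so even if $\Gamma$, the centre $\beta$ and all eigenvalues of $\Sigma$ are known. For $c<1$, letting $t\downarrow0$ in (2) shows that the first term of (1) is $1-c$ times the GLS information.

REMARK 2.2. Suppose that $H$ is the limiting spectrum when $\Sigma^{-1}$ is Wishart with mean $I$ and $\nu$ degrees of freedom, where $m/\nu\to c'\in(0,1)$. Independence then has information $1-c'$ and GLS has information $1$. The attainable information is $\iota=1-cc'/(c+c')$; see Section S.3.

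2.3. *An efficient quasi decorrelated score.* Draw a uniform pilot of $r_0$ clusters, where $r_0\to\infty$, $r_0/r\to0$ and $s\log p/(r_0m)=o\{(rm)^{-1/2}\}$. Such an $r_0$ exists by (C.4). Compute ordinary lasso estimates $\tilde\beta=(\tilde\theta,\tilde\gamma^{\rm T})^{\rm T}$ and $\tilde W$ from the pooled pilot rows. The penalty is $C\{\log p/(r_0m)\}^{1/2}$ for a large $C=C(\kappa)$.

Next draw $r$ other clusters uniformly without replacement. Let $R$ and $V$ be the $r\times m$ matrices with rows $(Y_i-X_i\tilde\beta)^{\rm T}$ and $(Z_i-U_i\tilde W)^{\rm T}$. Fix distinct positive numbers $t_1,t_2,\ldots$ with a limit point in $(0,\infty)$. Put $\hat S=R^{\rm T}R/r$ and $G_j=(\hat S+t_jI)^{-1}$. For $j,l\le L$, define

$$\hat d_j=\frac{r\operatorname{tr}G_j-\operatorname{tr}(\hat SG_j)\operatorname{tr}G_j-\operatorname{tr}(\hat SG_j^2)}{rm},\qquad \hat M_{jl}=\frac{\operatorname{tr}(\hat SG_jG_l)}m. \tag{3}$$

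Set $\hat a=\hat M^{-1}\hat d$, $\hat\iota_L=\hat a^{\rm T}\hat d$ and $\hat\sigma^2=\operatorname{tr}(V^{\rm T}V)/(rm)$. The working precision matrix is $Q=\sum_j\hat a_jG_j$, and the estimator is

$$\hat\theta_L=\tilde\theta+\frac{\sum_{i=1}^r(Z_i-U_i\tilde W)^{\rm T}Q\,(Y_i-X_i\tilde\beta)}{rm\,\hat\sigma^2\,\hat\iota_L}.$$

THEOREM 2.2. *Suppose that (C.1), (C.2) and (C.4) hold, and fix $L$.*

*(i) Let the errors have any joint law with the following two properties. The mean square of the pilot errors is at most $2\kappa$ with probability tending to one. The eigenvalue distribution of $E^{\rm T}E/r$ converges weakly in probability to a nonrandom law with infinite support. Then $\hat\iota_L$ converges in probability to a constant $\iota_L>0$, $\hat\sigma/\sigma\to1$ in probability, and*

$$(rm\,\hat\sigma^2\hat\iota_L)^{1/2}(\hat\theta_L-\theta)\xrightarrow{d}N(0,1).$$

*(ii) Under (C.3), both properties hold and $\iota_L\uparrow\iota$ as $L\to\infty$.*

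REMARK 2.3. Theorem 2.2 holds along every sequence of parameters satisfying its assumptions, including the perturbations and rotations in Theorem 2.1. The bound is therefore exact, and no covariate-based design improves on uniform subsampling in this minimax sense. Part (i) also covers non-Gaussian errors and errors that are dependent across clusters.

REMARK 2.4. The usual sandwich formula would retain only $r\operatorname{tr}G_j$ in (3). The next term accounts for estimating the working correlation, and it is of the same order when $c>0$. Expanding a precision matrix in basis matrices follows Qu, Lindsay and Li (2000). The choice of $\hat a$ is score matching (Hyvärinen, 2005), which Feng et al. (2024) use for regression with independent errors.

## 3. Cluster-level effects.

Consider a uniform subsample of $r$ independent and identically distributed clusters of size $m+1$. Replace each cluster by its mean and $m$ orthonormal contrasts. A cluster-level covariate $z_i\in\mathbb R^q$, with $q$ fixed, disappears from the contrasts:

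$$\bar y_i=z_i^{\rm T}\theta+\bar u_i^{\rm T}\gamma+\bar e_i,\qquad Y_i=U_i\gamma+e_i\in\mathbb R^m .$$

Here $\gamma\in\mathbb R^p$, the target is $\theta_1$, and $m\ge1$ is arbitrary. Fix $\eta\in(0,1/2)$.

(D.1) The rows of $U_i$ are independent $N(0,\Gamma)$ vectors, with $\Gamma$ as in (C.1). Every unit linear combination of $(z_i,\bar u_i)$ has sub-Gaussian norm at most $\kappa$ and second moment at least $1/\kappa$.

(D.2) The vector $(\bar e_i,e_i)$ is centred Gaussian and independent of the covariates, with $\operatorname{var}\bar e_i\le\kappa$. The matrix $\Sigma=\operatorname{cov}e_i$ is positive definite and $\operatorname{tr}\Sigma\le\kappa m$.

(D.3) The vector $\gamma$ has at most $s$ nonzero entries, $1\le s\le p^{1/2-\eta}$ and $s\log p\le r^{1-\eta}$.

The regression of $z_i$ on $\bar u_i$ need not be sparse, and the condition number of $\Sigma$ is unrestricted. Put

$$\ell(\tau)=\frac1{\sqrt r}+\frac{s\log p}{r\sqrt\tau}.$$

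THEOREM 3.1. *There is a constant $C=C(\kappa,\eta,q)$ such that the following hold for $r,p\ge C$.*

*(i) For each $\tau>0$ there is an estimator, using only the data and $(\kappa,\eta,\tau)$, such that $P\{|\hat\theta_1-\theta_1|\le C\ell(\tau)\}\ge0.95$ under every law satisfying (D.1)–(D.3) with $\operatorname{tr}\Sigma^{-1}\ge\tau$.*

*(ii) Fix any $\Sigma$ allowed by (D.2), and let $\tau=\operatorname{tr}\Sigma^{-1}$. For every estimator, even one that knows $\Sigma$, some law satisfying (D.1)–(D.3) with this $\Sigma$ gives $P\{|\hat\theta_1-\theta_1|\ge\ell(\tau)/C\}\ge1/4$.*

REMARK 3.1. Within (D.3), honest intervals of width $O(r^{-1/2})$ exist exactly when $s\log p=O(\sqrt{r\tau})$. Under compound symmetry with unit variance and correlation $\varrho$, this reads $s\log p\lesssim\{rm/(1-\varrho)\}^{1/2}$. The estimator obtains the gain by using the correlation in the initial lasso, where GWS use working independence. Its last step follows Javanmard and Montanari (2014). The lower bound adapts the sparse mixture argument of Cai and Guo (2017).

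## 4. Discussion.

Ignorance of the correlation has different costs for the two kinds of effect. With long clusters it reduces the information about a time-varying effect to (1). For a cluster-level effect it costs nothing in rate within (D.3), and strong correlation permits many more active covariates.

The results concern the identity link and Gaussian time-varying covariates. The lower bounds do not cover response-dependent probabilities such as the optimal ones of GWS, which require every response to be read. Theorem 2.1 concerns unknown eigenvectors, so correct structural knowledge, such as stationarity, can evade it. Nonlinear links and a data-driven choice of $L$ remain open.

## SUPPLEMENTARY MATERIAL: PROOFS

Matrix norms and inner products are Frobenius unless marked otherwise. We use two standard tools.

*Stein's identities* (Bellec and Zhang, 2021). If $x\sim N(0,K)$ and $\phi$ is a Lipschitz vector field, then $\langle K^{-1}x,\phi\rangle-\operatorname{div}\phi$ has mean zero, and

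$$\mathbb E\{\langle K^{-1}x,\phi\rangle-\operatorname{div}\phi\}^2=\mathbb E\langle\phi,K^{-1}\phi\rangle+\mathbb E\operatorname{tr}\{(D\phi)^2\}. \tag{4}$$

*Lasso bounds* (Bickel, Ritov and Tsybakov, 2009; Raskutti, Wainwright and Yu, 2010). Suppose that the Gram matrix has restricted eigenvalue bounded below, and that the penalty $\mu$ is at least twice the sup norm of the gradient at the $s$-sparse truth. Then the $\ell_2$ and $\ell_1$ errors are at most $C\sqrt s\,\mu$ and $Cs\mu$. The Gram matrix of $N\ge Cs\log p$ independent $N(0,\Gamma)$ rows has this property with probability at least $1-Ce^{-N/C}$.

**S.1. Ridge scores and formula (1).** For an $r\times m$ matrix $E$, put $S=E^{\rm T}E/r$, $G=(S+tI)^{-1}$ and $\phi_t(E)=EG$. Then

$$D\phi_t[A]=AG-EGA^{\rm T}EG/r-EGE^{\rm T}AG/r.$$

Hence $\phi_t$ is $3/t$-Lipschitz, $\|\phi_t\|^2\le rm/(4t)$, and

$$\operatorname{div}\phi_t=r\operatorname{tr}G-\operatorname{tr}(SG^2)-\operatorname{tr}(SG)\operatorname{tr}G.$$

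Suppose that the eigenvalue distribution $F_m$ of $S$ converges to a law $F$ with transform $g$. Then

$$\frac{\operatorname{div}\phi_t}{rm}\to d(t)=g(t)\{1-c+ct\,g(t)\},\qquad \frac{\langle\phi_t,\phi_u\rangle}{rm}\to M(t,u)=\int\frac{x\,dF(x)}{(x+t)(x+u)}, \tag{5}$$

and both sequences are bounded. Write $d=\{d(t_j)\}_{j\le L}$, $M=\{M(t_j,t_l)\}_{j,l\le L}$ and $\iota_L=d^{\rm T}M^{-1}d$. If $F$ has infinite support, then $M$ is positive definite. In that case $tg(t)>F(\{0\})\ge1-1/c$, so $d(t)>0$ and $\iota_L>0$.

LEMMA S.1. *Under (C.2)–(C.3), the functions $(x+t_j)^{-1}$ span a dense subspace of $L^2(x\,dF)$, and $\iota_L\uparrow\iota$.*

PROOF. If $f$ is orthogonal to all these functions, the analytic function $t\mapsto\int xf(x)(x+t)^{-1}dF(x)$ vanishes at every $t_j$. It therefore vanishes identically, and Stieltjes inversion gives $f=0$.

The ordered eigenvalues of $S$ are at least $1/\kappa$ times those of a white Wishart matrix. Thus $F(\{0\})=(1-1/c)_+$, and $\rho$ vanishes near zero if $c\ne1$.

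Where $\rho(x)>0$, the boundary value $v$ of the companion Stieltjes transform satisfies (Silverstein and Choi, 1995)

$$\operatorname{Im}v=c\pi\rho(x),\qquad x=-\frac1v+c\int\frac{\lambda\,dH}{1+\lambda v}.$$

The imaginary and real parts of the second equation give

$$\frac1{|v|^2}=c\int\frac{\lambda^2\,dH}{|1+\lambda v|^2},\qquad x=c\int\frac{\lambda\,dH}{|1+\lambda v|^2}\le\frac\kappa{|v|^2}.$$

So the even function $\tilde\rho(y)=|y|\rho(y^2)$ is bounded and integrable. Let $\mathcal H(y)={\rm p.v.}\int\tilde\rho(u)(y-u)^{-1}du$. For bounded Lipschitz $\varphi$, symmetrization gives

$$2\int\varphi\,\mathcal H\tilde\rho=\iint\frac{\varphi(y)-\varphi(u)}{y-u}\tilde\rho(y)\tilde\rho(u)\,dy\,du. \tag{6}$$

Take $\varphi_t(y)=y/(y^2+t)$, and put $g_+=\int\rho(x)(x+t)^{-1}dx$. The difference quotient is $(t-yu)/\{(y^2+t)(u^2+t)\}$, so (6) equals $tg_+^2$. Substituting $g=g_++(1-1/c)_+/t$ in (5) gives

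$$d(t)=ctg_+^2+|1-c|g_+=\int\varphi_t\,\chi\,\tilde\rho,\qquad \chi(y)=2c\mathcal H(y)+\frac{|1-c|}y.$$

Also $M(t,u)=\int\varphi_t\varphi_u\tilde\rho$. Hence $\iota_L$ is the squared $L^2(\tilde\rho)$ norm of the projection of the odd function $\chi$ onto $\varphi_{t_1},\ldots,\varphi_{t_L}$. By the density just proved, $\iota_L\uparrow\int\chi^2\tilde\rho$.

For $c\ne1$, apply (6) with $\varphi=1/y$ on the support of $\tilde\rho$. It shows that the cross term in $\int\chi^2\tilde\rho$ is a multiple of $(\int\tilde\rho/y)^2=0$. The classical identity $\int\mathcal H^2\tilde\rho=(\pi^2/3)\int\tilde\rho^3$ for $\tilde\rho\in L^3$ (see Voiculescu, 1993) and the substitution $x=y^2$ now give (1). ∎

**S.2. The information under a random rotation.** Let $O$ be Haar distributed. Given $O$, let $E$ have independent $N(0,\Sigma_O)$ rows, where $\Sigma_O=O\Sigma O^{\rm T}$. The marginal density $f$ of $E$ has score

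$$\psi(E)=-\nabla\log f(E)=E\,\Omega,\qquad \Omega=\mathbb E(\Sigma_O^{-1}\mid E).$$

Put $\mathcal I=\mathbb E\|\psi\|^2$.

PROPOSITION S.2. *Under (C.2)–(C.3), $\mathcal I/(rm)\to\iota$.*

PROOF. *Step 1: reduction to approximation.* Apply (4) given $O$, using $\|\Sigma_O^{-1}\|_{\rm op}\le\kappa$. Together with (5), this shows that $\langle E\Sigma_O^{-1},\phi_t\rangle/(rm)\to d(t)$ in $L^1$.

Fix $L$, let $a=a(E)\in\mathbb R^L$ be any uniformly bounded measurable function, and set $\phi=\sum_ja_j\phi_{t_j}$. Since $\psi=\mathbb E(E\Sigma_O^{-1}\mid E)$,

$$\frac{\mathcal I-\mathbb E\|\psi-\phi\|^2}{rm}=\frac{\mathbb E\{2\langle E\Sigma_O^{-1},\phi\rangle-\|\phi\|^2\}}{rm}=\mathbb E(2a^{\rm T}d-a^{\rm T}Ma)+o(1).$$

Taking $a=M^{-1}d$ gives $\liminf\mathcal I/(rm)\ge\iota_L$ for every $L$. For any $a$, the right side is at most $\iota+o(1)$. It remains to choose $L$ and $a(E)$ so that $\mathbb E\|\psi-\phi\|^2/(rm)$ is small.

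*Step 2: monotonicity.* The function

$$\Phi(S)=\log\int\exp\{-r\operatorname{tr}(\Sigma_O^{-1}S)/2\}\,dO$$

is convex and invariant under orthogonal conjugation, and $\nabla\Phi=-r\Omega/2$. By invariance, $\Omega$ is scalar on each eigenspace of $S$. Let $\omega_j\in[0,\kappa]$ be its value at the eigenvalue $x_j$.

Compare $S$ with the matrix obtained by exchanging $x_j$ and $x_k$. Monotonicity of the gradient of a convex function gives $(x_j-x_k)(\omega_j-\omega_k)\le0$. Therefore

$$\omega(x)=\max\{\omega_j:x_j\ge x\},\qquad\max\emptyset=0,$$

is nonincreasing and satisfies $\omega(x_j)=\omega_j$.

The squared singular values of $\psi$ are $rx_j\omega_j^2$. Hence $x\omega(x)^2\le B:=\|\psi\|_{\rm op}^2/r$ for all $x\ge0$. The matrix $E\Sigma_O^{-1}$ is a standard Gaussian matrix times $\Sigma_O^{-1/2}$, so Jensen's inequality and (C.2) give $\mathbb EB^2\le C$.

*Step 3: approximation.* For $P(x)=\sum_ja_j/(x+t_j)$,

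$$\|\psi-\phi\|^2/(rm)=\int x(\omega-P)^2\,dF_m .$$

Fix $\epsilon\in(0,1)$. Since $F$ has no atoms in $(0,\infty)$, there is a deterministic grid $0=u_0<u_1<\cdots<u_K<u_{K+1}=u_K+1$ with

$$u_1\le\epsilon,\qquad u_K\ge1,\qquad F[u_K,\infty)\le\epsilon,\qquad F[u_k,u_{k+1}]\le\epsilon/u_K\quad(1\le k<K).$$

Let $f_k$ be the piecewise linear tent that equals one at $u_k$ and vanishes outside $(u_{k-1},u_{k+1})$. Put $\tilde\omega=\sum_{k=1}^K\omega(u_k)f_k$. We bound $x(\omega-\tilde\omega)^2$ on three ranges.

- On $[0,u_1]$ it is at most $\kappa^2\epsilon$.
- On $[u_k,u_{k+1}]$, for $1\le k<K$, it is at most $u_K\{\omega(u_k)-\omega(u_{k+1})\}^2$. These squared increments sum to at most $\kappa^2$.
- Beyond $u_K$ it is at most $2B$.

Since $F_m\to F$ in probability and $\mathbb EB^2\le C$,

$$\limsup\mathbb E\int x(\omega-\tilde\omega)^2dF_m\le C\epsilon.$$

By Lemma S.1, there are $L$ and fixed combinations $P_k$ of $(x+t_j)^{-1}$, $j\le L$, with $\int x(f_k-P_k)^2dF\le\epsilon/K^2$. The integrands are bounded and continuous, so the same bounds hold in the limit for $F_m$. The function $P=\sum_k\omega(u_k)P_k$ has uniformly bounded coefficients, and

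$$\limsup\mathbb E\int x(\tilde\omega-P)^2dF_m\le\kappa^2\epsilon.$$

Step 1 now gives $\limsup\mathcal I/(rm)\le\iota+C\epsilon$. Let $\epsilon\downarrow0$. ∎

**S.3. Proof of Theorem 2.1.** (i) Give $O$ the Haar prior. Let $V_0$ have rows $(X_iw)^{\rm T}$ for the selected clusters. Given the covariates and the selection, the responses are equivalent to $\zeta V_0+E$, where $E$ has density $f$.

This density is invariant under sign changes and permutations of rows and of columns. So the entries of $\psi$ are uncorrelated with a common variance, and the conditional Fisher information for $\zeta$ is $\|V_0\|^2\mathcal I/(rm)$. Chi-square tail bounds and $\log n=o(m)$ give

$$\mathbb E\|V_0\|^2\le r\,\mathbb E\max_{i\le n}\|X_iw\|^2=rm\sigma^2\{1+o(1)\}.$$

Give $\zeta$ the squared cosine prior on its interval, which has Fisher information $\pi^2rm\sigma^2/h^2$. Project $\hat\theta-\theta$ onto that interval. The scaled squared error of the projection is at most the truncated loss in the theorem. The van Trees inequality (Gill and Levit, 1995) bounds its Bayes mean squared error below by the reciprocal of the expected Fisher information plus the prior information. Proposition S.2 gives the claim.

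(ii) Since $\mathbb E\langle\psi,E\rangle=rm$, the Cauchy–Schwarz inequality gives $\mathcal I\ge rm^2/\operatorname{tr}\Sigma$. With $D=E\Sigma_O^{-1}-\psi$, we have $\mathbb E\|D\|^2=r\operatorname{tr}\Sigma^{-1}-\mathcal I$. These facts prove both inequalities.

Suppose that $H$ is not a point mass. Choose two disjoint compact intervals whose interiors have positive $H$-mass, and let $\Pi_1,\Pi_2$ be the corresponding spectral projections of $\Sigma_O$. Because $E^{\rm T}\psi=rS\Omega$ is symmetric,

$$\Pi_1(E^{\rm T}D-D^{\rm T}E)\Pi_2=\Pi_1(E^{\rm T}E\,\Sigma_O^{-1}-\Sigma_O^{-1}E^{\rm T}E)\Pi_2.$$

Given $O$, the Gaussian matrices $E\Pi_1$ and $E\Pi_2$ are independent. With probability tending to one, their operator norms are at most $C\sqrt r$ and $\|\Pi_1E^{\rm T}E\Pi_2\|\ge m\sqrt r/C$. On this event the left side has norm at most $C\sqrt r\|D\|$. The right side has norm at least $m\sqrt r/C$, because the intervals are separated. Hence $\mathbb E\|D\|^2\ge m^2/C$, which gives strictness. ∎

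For Remark 2.2, use the Wishart law itself as the prior. The posterior mean of $\Sigma^{-1}$ is $(1+t)(S+tI)^{-1}$ with $t=\nu/r\to c/c'$. Taking traces gives $(1+t)g(t)=1$ in the limit. Stein's identity gives $d(u)=(1+t)M(t,u)$ for every $u>0$. Thus $\chi=(1+t)\varphi_t$, and $\iota=(1+t)d(t)=1-c/(1+t)$.

**S.4. Proof of Theorem 2.2.** Given the pilot errors, each coordinate of the lasso gradient at $\beta$ is centred Gaussian. Its variance is at most $2\kappa^2/(r_0m)$ with probability tending to one. The same argument applies to $W$, since $X_iw$ is independent of $U_i$. With $\tilde w=(1,-\tilde W^{\rm T})^{\rm T}$, the lasso bounds give

$$\|\tilde\beta-\beta\|^2+\|\tilde w-w\|^2=o_P\{(rm)^{-1/2}\}.$$

Condition on the pilot and on all errors. Then $R=E+\Delta$, and the entries of $(V,\Delta)$ form independent centred Gaussian pairs. Their variances and covariance are

$$\tilde\sigma^2=\tilde w^{\rm T}\Gamma\tilde w,\qquad \delta^2=(\beta-\tilde\beta)^{\rm T}\Gamma(\beta-\tilde\beta),\qquad b=\tilde w^{\rm T}\Gamma(\beta-\tilde\beta).$$

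Since $\Gamma w=(\sigma^2,0,\ldots,0)^{\rm T}$ and $\tilde w-w$ has first entry zero,

$$\tilde\sigma^2=\sigma^2+O(\|\tilde w-w\|^2),\qquad b=\sigma^2(\theta-\tilde\theta)+O(\|\tilde w-w\|\,\|\tilde\beta-\beta\|).$$

Also $\hat\sigma^2/\tilde\sigma^2=1+O_P\{(rm)^{-1/2}\}$. Therefore

$$\tilde\theta-\theta+b/\hat\sigma^2=o_P\{(rm)^{-1/2}\}. \tag{7}$$

Put $u(\Delta)=\phi_t(E+\Delta)-\phi_t(E)$, a Lipschitz map with $u(0)=0$. If $\delta>0$, write $V=b\Delta/\delta^2+\Xi$, where $\Xi$ is independent of $\Delta$ and its entries have variance at most $\tilde\sigma^2$. Then

$$\langle V,u\rangle-b\operatorname{div}u=b\{\langle\Delta/\delta^2,u\rangle-\operatorname{div}u\}+\langle\Xi,u\rangle .$$

By (4) and $b^2\le\tilde\sigma^2\delta^2$, the conditional second moment of this expression is at most $C\tilde\sigma^2\delta^2rm$. If $\delta=0$, the left side vanishes. For $t=t_j$ we have $\operatorname{div}u=rm\hat d_j$, so

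$$\langle V,\phi_{t_j}(R)\rangle=\langle V,\phi_{t_j}(E)\rangle+b\,rm\,\hat d_j+o_P(\sqrt{rm}). \tag{8}$$

Next, $\|\Delta\|^2=o_P(rm)$. By the Hoffman–Wielandt inequality for singular values, $\hat S$ and $E^{\rm T}E/r$ have the same limiting spectrum. By (5), $\hat a\to a=M^{-1}d$ and $\hat\iota_L\to\iota_L$ in probability. Combining (7) and (8) gives

$$\hat\theta_L-\theta=\frac{\sum_j\hat a_j\langle V,\phi_{t_j}(E)\rangle}{rm\hat\sigma^2\hat\iota_L}+o_P\{(rm)^{-1/2}\}.$$

The vector with entries $\langle V,\phi_{t_j}(E)\rangle/(\tilde\sigma\sqrt{rm})$ is conditionally centred Gaussian, and its covariance tends to $M$. Since $a^{\rm T}Ma=\iota_L$, part (i) follows.

Under (C.3), the pilot mean square has mean at most $\kappa$ and variance at most $2\kappa^2/r_0$. The spectral condition holds by Section 2.1. Lemma S.1 completes part (ii). ∎

**S.5. Proof of Theorem 3.1(i).** *Step 1: a weighted lasso.* Fix a positive definite $Q$ with $\operatorname{tr}(Q^2\Sigma)/(\operatorname{tr}Q)^2\le v$, and take $k\ge Cs\log p$ clusters. Let $\tilde\gamma$ minimize

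$$\frac1{2k\operatorname{tr}Q}\sum_i(Y_i-U_i\gamma')^{\rm T}Q(Y_i-U_i\gamma')+C\sqrt{\frac{v\log p}k}\,\|\gamma'\|_1.$$

In an eigenbasis of $Q$, the Gram matrix is a convex combination of $m$ Gram matrices, each of $k$ Gaussian rows. By Markov's inequality, those with the restricted eigenvalue property carry at least half the weight, with probability at least $1-Ce^{-k/C}$.

Given the errors, the $j$th coordinate of $\sum_iU_i^{\rm T}Qe_i$ is $N(0,\Gamma_{jj}\sum_i\|Qe_i\|^2)$. Moreover, $\sum_i\|Qe_i\|^2\le2k\operatorname{tr}(Q^2\Sigma)$ with probability at least $1-2/k$. So, with probability tending to one as $k,p\to\infty$,

$$\|\tilde\gamma-\gamma\|_2^2\le Cv\,s\log p/k,\qquad\|\tilde\gamma-\gamma\|_1\le Cs\sqrt{v\log p/k}. \tag{9}$$

*Step 2: learning $Q$.* Let $T=\lceil1/\eta\rceil$, and form $2T+1$ disjoint groups of $k=\lfloor r/(2T+1)\rfloor$ clusters. Fit the first group with $Q=I$ and $v_0=\kappa/m$. If $m>k/16$, then $v_0\le C/r$ and we stop.

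Otherwise, suppose that the current fit satisfies (9) with $v=v_j$. Its residuals on a fresh group are independent $N(0,\Sigma')$ vectors, where $\Sigma'=\Sigma+\delta^2I$ and $\delta^2\le Cr^{-\eta}v_j$. Their sample second moment matrix lies between $\Sigma'/4$ and $9\Sigma'/4$ with probability at least $1-2e^{-k/32}$. Let $Q$ be its inverse. Then

$$\frac{\operatorname{tr}(Q^2\Sigma)}{(\operatorname{tr}Q)^2}\le\frac4{\operatorname{tr}Q}\le\frac9{\operatorname{tr}\Sigma'^{-1}}\le9\Big(\frac1\tau+\delta^2\Big).$$

The last step uses $(\lambda+\delta^2)^{-1}\ge\lambda^{-1}/(1+\delta^2\operatorname{tr}\Sigma^{-1})$ for each eigenvalue $\lambda$ of $\Sigma$.

Refit on another fresh group with this $Q$ and $v_{j+1}=C(\tau^{-1}+r^{-\eta}v_j)$. After $T$ rounds, $v_T\le C(\tau^{-1}+r^{-1})$. In either case, with probability at least $0.99$,

$$\|\tilde\gamma-\gamma\|_1\le Cs\sqrt{\log p/r}\;(\tau^{-1/2}+r^{-1/2}). \tag{10}$$

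*Step 3: decorrelation.* Let $\mathbf e_1$ denote a first coordinate vector. Choose weights $\xi_i$ to minimize $\sum_i\xi_i^2$ subject to

$$r^{-1}\sum_i\xi_iz_i=\mathbf e_1,\qquad\Big\|r^{-1}\sum_i\xi_i\bar u_i\Big\|_\infty\le C\sqrt{\log p/r}.$$

To check feasibility, put $x_i=(z_i^{\rm T},\bar u_i^{\rm T})^{\rm T}$ and $\xi_i^0=\mathbf e_1^{\rm T}(\mathbb Exx^{\rm T})^{-1}x_i$. Bernstein's inequality gives $\|r^{-1}\sum_i\xi_i^0x_i-\mathbf e_1\|_\infty\le C\sqrt{\log p/r}$. It also bounds the entries of $r^{-1}\sum_ix_iz_i^{\rm T}$ and the inverse of $r^{-1}\sum_iz_iz_i^{\rm T}$. Subtracting $z_i^{\rm T}\zeta$ from $\xi_i^0$, for some $\|\zeta\|\le C\sqrt{\log p/r}$, therefore enforces the equality and preserves the inequality. So, with probability at least $0.99$, the program is feasible and $\sum_i\xi_i^2\le Cr$.

Set $\hat\theta_1=r^{-1}\sum_i\xi_i(\bar y_i-\bar u_i^{\rm T}\tilde\gamma)$. Then

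$$\hat\theta_1-\theta_1=r^{-1}\sum_i\xi_i\bar e_i+\Big(r^{-1}\sum_i\xi_i\bar u_i\Big)^{\rm T}(\gamma-\tilde\gamma).$$

Given the covariates, the first term is centred Gaussian with variance at most $C/r$. By (10) and $s\log p\le r$, the second is at most $C\ell(\tau)$ in absolute value. ∎

**S.6. Proof of Theorem 3.1(ii).** Comparing $\theta_1=0$ with a small multiple of $r^{-1/2}$, at $\gamma=0$, gives the first term of $\ell(\tau)$.

For the second term, let $v$ be uniform among vectors with $s$ entries equal to $s^{-1/2}$ and the rest zero. In each cluster let $z$ have independent random signs as entries, let $\bar y\sim N(0,1)$ be independent of $z$, and set

$$\bar u=(bz_1+h\bar y)v+N(0,I_p).$$

Given $(z,\bar u)$, the variable $\bar y$ is Gaussian with variance $1/(1+h^2)$ and mean $\delta(v^{\rm T}\bar u-bz_1)$, where $\delta=h/(1+h^2)$. Thus $\gamma=\delta v$ and $\theta_1=-b\delta$. Generate the contrasts independently, with this $\gamma$, $\Gamma=I$ and the given $\Sigma$. For small $b$ and $h$, (D.1)–(D.3) hold.

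Let $P_*$ be the reference law under which $z,\bar y,\bar u,U,Y$ are independent, $(\bar y,\bar u,U)$ is standard Gaussian, and $Y\sim N(0,\Sigma+\delta^2I)$. Let $\mathcal L_v$ be the likelihood ratio of the sample against $P_*$, and put $\alpha=v^{\rm T}v'\in[0,1]$. We bound the factors of $\mathbb E_*\mathcal L_v\mathcal L_{v'}$.

If $h^2\le1/8$, each cluster mean contributes

$$\mathbb E\exp\{\alpha(bz_1+h\bar y)^2\}\le\exp\{\alpha(2b^2+4h^2)\}.$$

Rotate the contrasts to an eigenbasis of $\Sigma$. By Mehler's formula, a contrast with error variance $\lambda$ contributes

$$\sum_{j\ge0}\Big(\frac{\alpha\delta^2}{\lambda+\delta^2}\Big)^j\le1+\frac{\alpha\delta^2}\lambda.$$

Since $\delta\le h$, multiplying gives $\mathbb E_*\mathcal L_v\mathcal L_{v'}\le\exp\{r\alpha(2b^2+4h^2+\tau h^2)\}$.

Take $h^2=\epsilon s\log p/(r\tau)$ and $b\in\{0,b_1\}$, where $b_1^2=\epsilon s\log p/r$. Note that $\tau\ge m^2/\operatorname{tr}\Sigma\ge1/\kappa$. For small $\epsilon=\epsilon(\kappa,\eta)$, the last bound is therefore at most $p^{\eta J}$, where $J=s\alpha$ is the overlap of the two supports. This hypergeometric variable is dominated in convex order by a binomial variable with parameters $s$ and $s/p$. Hence

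$$\mathbb E\,p^{\eta J}\le(1+sp^{\eta-1})^s\le\exp(p^{-\eta}).$$

The mixtures for $b=0$ and $b=b_1$ thus both have chi-square divergence from $P_*$ tending to zero. For large $p$, their total variation distance is at most $1/2$. Their values of $\theta_1$ differ by

$$b_1\delta\ge\frac{\epsilon s\log p}{2r\sqrt\tau}.$$

Le Cam's two-point inequality completes the proof. ∎

## REFERENCES

BAI, J., CHOI, S. H. and LIAO, Y. (2021). Feasible generalized least squares for panel data with cross-sectional and serial correlations. *Empirical Economics* **60** 309–326.

BELLEC, P. C. and ZHANG, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics* **49** 1864–1903.

BENAYCH-GEORGES, F. (2009). Rectangular random matrices, entropy, and Fisher's information. *Journal of Operator Theory* **62** 371–419.

BICKEL, P. J., RITOV, Y. and TSYBAKOV, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* **37** 1705–1732.

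CAI, T. T. and GUO, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics* **45** 615–646.

FENG, O. Y., KAO, Y.-C., XU, M. and SAMWORTH, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

GAO, J., WANG, L. and SHAO, J. Distributed subsampling and quasi decorrelated score for cluster data: an application to Beijing multi-site air quality. Manuscript submitted to *The Annals of Applied Statistics*.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

HYVÄRINEN, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* **6** 695–709.

JAVANMARD, A. and MONTANARI, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* **15** 2869–2909.

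LEDOIT, O. and PÉCHÉ, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* **151** 233–264.

LEDOIT, O. and WOLF, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* **24** 3791–3832.

LIANG, K.-Y. and ZEGER, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73** 13–22.

QU, A., LINDSAY, B. G. and LI, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87** 823–836.

RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research* **11** 2241–2259.

SILVERSTEIN, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis* **55** 331–339.

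SILVERSTEIN, J. W. and CHOI, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* **54** 295–309.

TROIANI, E., ERBA, V., KRZAKALA, F., MAILLARD, A. and ZDEBOROVÁ, L. (2022). Optimal denoising of rotationally invariant rectangular matrices. In *Proceedings of Mathematical and Scientific Machine Learning*.

VOICULESCU, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Communications in Mathematical Physics* **155** 71–92.

XIE, M. and YANG, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. *The Annals of Statistics* **31** 310–347.

YOUNG, E. H. and SHAH, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data. *Journal of the Royal Statistical Society: Series B* **86** 1286–1311.

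ZHOU, J. and ZHANG, Z. (2026). Oracle power with a learned covariance in high dimensions. arXiv:2604.05055.
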